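# Nonexistence and approximation of optimal tolls in multiclass equilibrium problems in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planar city where origins and destinations have a positive, rapidly decaying density, and where delays depend polynomially on the locally averaged traffic. We prove that, unless all users have the same value of time, no nonnegative additive toll induces the minimum total delay. If the value of time has standard deviation $0<\sigma<\infty$, the least revenue that brings total delay within $\varepsilon$ of the minimum is of exact order $\sigma/\sqrt{\varepsilon}$ as $\varepsilon\to0$. On finite plane networks that approximate the city, the minimum revenue of optimal link tolls tends to infinity.

*Keywords:* Traffic equilibrium; Multiclass; Continuum model; Optimal tolls; Minimum revenue

## 1. Introduction

When all users of a congested network value time alike, charging each of them for the delay imposed on the others yields an equilibrium of least total delay (see Beckmann et al. [1]). When the value of time (VOT) varies, this recipe fails, but its conclusion survives. Cole et al. [2], Yang and Huang [3], Fleischer et al. [4] and Karakostas and Kolliopoulos [5] showed that anonymous link tolls can still induce the optimum. Marcotte and Zhu [6] revisited the case of a continuously distributed VOT and nonseparable delays, and considered the optimal tolls of minimum revenue.

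Less is known about the size of these tolls. Fleischer [7] obtained a linear bound for networks with a single origin, while a congestion game constructed in [4] requires exponential tolls. Brown and Marden [8] showed that large multiples of the marginal cost are nearly optimal for a heterogeneous population. For dynamic flows, Graf et al. [9] found networks whose optimum cannot be induced at all.

These results keep the number of origin–destination pairs finite. Yet zones and centroids are a modeling device, just as VOT classes are. Our purpose is to determine what happens when trip ends also vary continuously, as in the models of Beckmann [10] and Carlier et al. [11].

We work in the plane, with isotropic delays that are polynomial in the locally averaged traffic, and a positive demand density with at most Gaussian tails. Tolls are nonnegative and additive along paths, but otherwise arbitrary. We show that optimal tolls then exist *only* for a homogeneous population. Moreover, if $\alpha$ denotes the VOT of a random user, the least excess delay $L(R)$ attainable with revenue at most $R$ satisfies

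$$
c\,\operatorname{Var}\Big(\frac{\alpha}{R+\alpha}\Big)\;\le\;L(R)\;\le\;C\,\operatorname{Var}\Big(\frac{\alpha}{R+\alpha}\Big).
$$

The constants depend on the city, but not on the VOT distribution. The lower bound holds for every $R>0$, and the upper bound holds once the mean of $\alpha/(R+\alpha)$ is small. The lower bound carries over to finite plane networks that approximate the city. The need for large tolls is thus not confined to specially constructed examples.

Section 2 presents the model. Section 3 proves the lower bound by a crossing argument that needs no regularity of the tolls, and applies it to networks. Section 4 constructs tolls that match the bound.

## 2. The multiclass equilibrium problem in the plane

A user is described by an origin $x\in\mathbb R^2$, a destination $y\in\mathbb R^2$ and a VOT $\alpha$. The total mass of users is one, and $\mathbb E$ denotes the average over users. The pair $(x,y)$ has a continuous density $b$ with

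$$b(x,y)\le Ce^{-c(|x|^2+|y|^2)}.$$

As in [6], $\alpha$ is independent of $(x,y)$. Its law $h$ is any probability measure on $(0,\infty)$. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the *city*, that is, on $b$ and the delay function.

A path $P$ is an oriented rectifiable curve. We write $|P|$ for its length and $\langle g,P\rangle$ for the integral of $g$ along $P$ with respect to arc length. For a positive function $w$, let $d_w(x,y)$ be the infimum of $\langle w,P\rangle$ over paths from $x$ to $y$.

An *assignment* gives each triple $(x,y,\alpha)$, measurably, a probability distribution over paths from $x$ to $y$, with $\mathbb E|P|<\infty$. Its *total flow* is the finite measure $X$ defined by $\langle g,X\rangle=\mathbb E\langle g,P\rangle$. The delay per unit length is

$$F(X)=K*(a_0+a_1u^p),\qquad u=K*X. \tag{1}$$

Here $p$ is a positive integer, and $a_0,a_1$ are bounded Borel functions with positive infima. The kernel $K$ is a smooth, even probability density, either compactly supported or Gaussian. Thus (1) is the usual polynomial delay law, applied to the traffic in a neighborhood whose radius may be as small as one likes. The function $F(X)$ is smooth, with bounded derivatives. Total delay is

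$$J(X)=\langle F(X),X\rangle=\int (a_0u+a_1u^{p+1}).$$

A minimizer $X^*$ exists, by the argument of [11, Section 2.3]. Indeed, along a minimizing sequence the mean length is bounded, so the laws of the constant-speed paths are tight. Each value $u(z)$ is lower semicontinuous in this law, and Fatou's lemma applies. Set

$$J^*=J(X^*),\quad v=K*X^*,\quad f=F(X^*),\quad m=K*\big(a_0+(p+1)a_1v^p\big).$$

The functions $f$ and $m$ are the delay and the marginal cost at the optimum. Differentiating $J$ towards an assignment to $m$-shortest paths gives $\langle m,X^*\rangle=\mathbb E\,d_m(x,y)$. Hence, for every finite measure $X\ge0$,

$$J(X)-J^*=\langle m,X\rangle-\mathbb E\,d_m(x,y)+B(X), \tag{2}$$

where $B(X)=\int a_1[u^{p+1}-v^{p+1}-(p+1)v^p(u-v)]$. The bracket equals $(u-v)^2\sum_{k=1}^p k\,u^{p-k}v^{k-1}$, so

$$\frac{B(X)}p\le\langle F(X)-f,X-X^*\rangle=\int a_1(u^p-v^p)(u-v)\le B(X). \tag{3}$$

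A *toll* is a Borel map $T$ from paths to $[0,\infty]$ that is additive under concatenation. This covers distance charges that vary with place and direction, cordon charges and road closures. An assignment is an *equilibrium* if almost every user follows a path whose cost

$$\alpha\langle F(X),P\rangle+T(P)$$

is finite and minimal among paths with the same ends. Its *revenue* is $\mathbb E\,T(P)$ and its *loss* is $J(X)-J^*$. Let $L(R)$ be the infimum of the loss over all tolls and all their equilibria of revenue at most $R$. If $h$ is concentrated at one value $\alpha$, the charge $\alpha(m-f)$ per unit length induces $X^*$.

The lower bound uses one assumption.

**(A)** There is a point $o$ with $b(o,o)>0$ and $\nabla(f/m)(o)\neq0$.

This holds whenever $b$ is positive everywhere. Indeed, $1-f/m=p\,K*(a_1v^p)/m$ is integrable and not identically zero, so it is not constant. If $K$ is Gaussian, then $f/m$ is also real analytic, and it is enough that $b$ be positive at one point of the diagonal. Demands of bounded support are then covered as well.

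A ring road shows where the difficulty comes from. Take $2k+1$ nodes, two-way edges and equal demand between all pairs. Choose separable affine delays such that, when everyone goes the short way, each arc has marginal cost 1. Let the delay then be $0.9$ on the $k$ edges between nodes $0$ and $k$, and $0.6$ on the others. At the optimum every user must go the short way.

Fix an origin $i\in\{0,\dots,k\}$, and let $j,j'$ be the ends of the opposite edge. For every class, the costs of reaching $j$ and $j'$ can differ by at most the cost of crossing that edge. The two travel times differ by $0.3|k-2i|$. For two classes $\alpha<\beta$, this forces

$$T_{jj'}+T_{j'j}\ge0.3(\beta-\alpha)|k-2i|-(\alpha+\beta).$$

The average toll per arc therefore grows at least linearly with $k$, although no arc delay exceeds 1.

In the plane, a smooth optimal charge $t$ per unit length would force the metrics $\alpha f+t$ and $\beta f+t$ to share the geodesics of $m$. By a theorem of Weyl [12], conformal metrics with the same geodesics are proportional, which contradicts (A). This reasoning says nothing about irregular tolls, or about nearly optimal tolls that oscillate on ever finer scales. These require another argument.

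## 3. A lower bound on the loss

We use coordinates centered at $o$, with the second axis pointing along $\nabla(f/m)(o)$ and a small unit of length $\ell$. Once $\ell$ is fixed, this change of scale only affects constants. Let

$$W=\{(x,y)\in[-4,4]^2\times[-4,4]^2:\ y_1-x_1\ge1/2\}.$$

Two paths are *$\delta$-close* if they have parametrizations on $[0,1]$ at uniform distance at most $\delta$.

**Lemma 3.1.** *Assume (A). For $\ell$ small enough, $b$ has a positive minimum on $W$, and there are constants $\gamma,\lambda_0>0$ such that the following hold for $(x,y)\in W$.*

1. *The $m$-shortest path $[x,y]$ is unique. It is the graph of a function $\zeta(\cdot\,;x,y)$ with slope at most 20 in absolute value. The function $\zeta$ and its derivatives in $x_2$ and $y_2$ are within $0.05$ of those of the straight segment.*
2. *The travel time $\tau(x,y)=\langle f,[x,y]\rangle$ is smooth on $W$. If $z\in[x,y]$ and $(x,z),(z,y)\in W$, then*
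$$\partial_{y_2}\tau(x,y)-\partial_{y_2}\tau(z,y)\ge\gamma .$$
3. *Let $P$ go from $x$ to $y$, with $\langle m,P\rangle\le d_m(x,y)+\lambda^2$ and $0<\lambda\le\lambda_0$. Then $|P|\le C$, the path $P$ is $C\lambda$-close to $[x,y]$, and $|\langle f,P\rangle-\tau(x,y)|\le C\lambda$.*

**Proof.** In the new coordinates $q$, the element of $m$-length divided by $\ell m(o)$ depends smoothly on $\ell$ and is Euclidean at $\ell=0$. Geodesics depend smoothly on parameters. For small $\ell$, any two points of the disc $|q|\le20$ are therefore joined by a unique shortest path. As $\ell\to0$, this path and the normalized squared distance converge to their Euclidean counterparts, together with their derivatives in the endpoints. This gives part 1. The claim on $b$ follows from continuity.

Let $r=f/m$. Writing $f=r(o)m+(r-r(o))m$, we obtain, in $C^1(W)$,

$$\tau=r(o)\,d_m+c_0\ell^2\big(\tau_0+O(\ell)\big),\qquad \tau_0(x,y)=|y-x|\,\frac{x_2+y_2}{2},$$

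where $c_0>0$ does not depend on $\ell$. The term $d_m$ contributes nothing to the difference in part 2, since $[x,y]$ and $[z,y]$ reach $y$ with the same tangent. If $z$ lies on the straight segment from $x$ to $y$, of inclination $\varphi$, then

$$\partial_{y_2}\tau_0(x,y)-\partial_{y_2}\tau_0(z,y)=\tfrac12|z-x|\cos^2\varphi .$$

This is bounded below by a positive absolute constant. A point of $[x,y]$ is within $O(\ell)$ of the segment, so part 2 follows. We now fix $\ell$.

For part 3, put $d=d_m(x,y)$ and $l=\langle m,P\rangle$. For small $\lambda_0$, the path $P$ has bounded length and stays in the disc $|q|\le20$. Parametrize $P$ and $P_0=[x,y]$ on $[0,1]$ proportionally to $m$-length. The function

$$\psi_t(q)=(1-t)\,d_m(x,q)^2+t\,d_m(q,y)^2$$

is strongly convex on the disc, uniformly in $t$. Its minimum is $t(1-t)d^2$, attained at $P_0(t)$, whereas $\psi_t(P(t))\le t(1-t)l^2$. Hence $|P(t)-P_0(t)|^2\le C(l^2-d^2)\le C\lambda^2$. The last claim follows on comparing $\langle f,P\rangle=l\int_0^1r(P(t))\,dt$ with $\tau=d\int_0^1r(P_0(t))\,dt$. $\square$

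When two paths meet, their tails can be exchanged. This yields the classical Monge inequality for planar distances (see, e.g., [13]). The next lemma shows that two classes can satisfy this inequality together only if their costs are large. It does not refer to any model of congestion.

**Lemma 3.2.** *Assume (A). There is a constant $\delta_0>0$ with the following property. Let $\alpha<\beta$ and $0<\delta\le\delta_0$. Let $V\subseteq W$ be measurable, with $W\setminus V$ of Lebesgue measure at most $10^{-4}$. Suppose that, for $\nu\in\{\alpha,\beta\}$ and $(x,y)\in V$, we are given a number $U_\nu(x,y)\in[0,D]$ and a path $P_\nu(x,y)$ such that:*

- *(a) $P_\nu(x,y)$ is $\delta$-close to $[x,y]$;*
- *(b) if $P_\nu(x,y')$ meets $P_\nu(x',y)$, and the four pairs below are in $V$, then*
$$U_\nu(x,y)+U_\nu(x',y')\le U_\nu(x,y')+U_\nu(x',y);$$
- *(c) $|U_\beta-U_\alpha-(\beta-\alpha)\tau|\le(\beta-\alpha)\delta$ on $V$.*

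*Then $\beta-\alpha\le CD\delta$.*

**Proof.** Put $A=\max(400,16/\gamma)$, $N=\lfloor1/(4A\delta)\rfloor$ and $s=1/(4N)$, so that $s\ge A\delta$. Taking $\delta_0$ small makes $N$ as large as needed below.

*Crossings.* Consider two pairs in $V$ whose geodesics are both defined over an interval $[t,t']$ of length at least $0.9$. Suppose that the first geodesic is at least $s/2$ below the second at $t$, and at least $s/2$ above it at $t'$. We claim that the two paths of class $\nu$ meet.

By (a), each path contains a piece that crosses the strip $[t+\delta,t'-\delta]\times\mathbb R$ from left to right without leaving it. By the slope bound, the ends of this piece have heights within $41\delta$ of those of its geodesic at $t$ and $t'$. Since $s/2>82\delta$, the two pieces are in opposite orders on the two sides of the strip. They meet by the Jordan curve theorem.

*A lattice of trips.* Choose $t_k\in[k,k+0.1]$, for $k=0,1,2$, and $\omega,\omega'\in[0,1]$, independently and uniformly. For $0\le i,j\le N$, set

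$$x^i=\big(t_0,\,4s(i+\omega)\big),\qquad y^j=\big(t_2,\,s(j+\omega')\big).$$

For $0\le i,j<N$, let $\bar x^i$ be the midpoint of $x^i,x^{i+1}$, and $\bar y^j$ that of $y^j,y^{j+1}$. Let $z^{ij}$ be the point of $[\bar x^i,\bar y^j]$ with abscissa $t_1$. By Lemma 3.1, the height at $t_1$ of a geodesic from abscissa $t_0$ to abscissa $t_2$ has derivatives in $[0.4,0.6]$ with respect to the heights of both ends.

Call the cell $(i,j)$ *good* if all six pairs in $\{x^i,x^{i+1},z^{ij}\}\times\{y^j,y^{j+1}\}$ belong to $V$. If the cell is also drawn uniformly, each of these pairs lies in $W$ and has a bounded density. The bound is 400 for the origins $x^i,x^{i+1}$, and $400/0.4=1000$ for the origin $z^{ij}$. A cell is thus bad with probability at most $0.36$. Fix $t_0,t_1,t_2,\omega,\omega'$ so that at least half the cells are good.

*Each good cell has a large second difference.* For a function $\phi$ of pairs, write $\Delta_j\phi(x)=\phi(x,y^{j+1})-\phi(x,y^j)$. Let $(i,j)$ be good, and put $z=z^{ij}$.

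At abscissa $t_1$, the geodesic $[x^i,y^{j+1}]$ passes below $z$ by at least $0.4\cdot2s-0.6\cdot s/2=s/2$. Hence $P_\nu(x^i,y^{j+1})$ meets $P_\nu(z,y^j)$. Symmetrically, $P_\nu(x^{i+1},y^j)$ meets $P_\nu(z,y^{j+1})$. By (b),

$$\Delta_jU_\nu(x^{i+1})\le\Delta_jU_\nu(z)\le\Delta_jU_\nu(x^i),\qquad\nu\in\{\alpha,\beta\}. \tag{4}$$

Part 2 of Lemma 3.1 at $(\bar x^i,z,\bar y^j)$, together with the smoothness of $\tau$, gives

$$\Delta_j\tau(x^i)-\Delta_j\tau(z)\ge s(\gamma-Cs)\ge\gamma s/2 .$$

We apply in turn (4) for $\beta$, condition (c), and (4) for $\alpha$:

$$
\begin{aligned}
M_{ij}&:=\Delta_jU_\beta(x^i)-\Delta_jU_\beta(x^{i+1})\\
&\ge\Delta_jU_\beta(x^i)-\Delta_jU_\beta(z)\\
&\ge\Delta_jU_\alpha(x^i)-\Delta_jU_\alpha(z)+(\beta-\alpha)(\gamma s/2-4\delta)\\
&\ge(\beta-\alpha)\gamma s/4 .
\end{aligned}\tag{5}
$$

*Summation.* Nothing is known about the bad cells, so the sum must avoid them. Let $n_j$ be the number of good cells in column $j$. For $N\ge12$, convexity gives

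$$\sum_j\binom{n_j}{3}\ge \frac{N(N/2-2)^3}{6}\ge \frac{N^4}{162}.$$

Hence there are rows $i_0<i_1$ and a set $\mathcal S$ of at least $N^2/81$ good cells $(i,j)$ such that $i_0<i<i_1$ and both $(i_0,j)$ and $(i_1,j)$ are good.

If $i<i'$, $j<j'$ and the four pairs involved are in $V$, the crossing claim on $[t_0,t_2]$ and (b) give

$$U_\beta(x^i,y^j)+U_\beta(x^{i'},y^{j'})\le U_\beta(x^i,y^{j'})+U_\beta(x^{i'},y^j). \tag{6}$$

Thus $\Delta_jU_\beta(x^i)$ is nonincreasing over the indices $i$ for which it is defined. For each column $j$ that meets $\mathcal S$, it follows that

$$\sum_{i:\,(i,j)\in\mathcal S}M_{ij}\le\Delta_jU_\beta(x^{i_0})-\Delta_jU_\beta(x^{i_1})=H_{j+1}-H_j,$$

where $H_j=U_\beta(x^{i_0},y^j)-U_\beta(x^{i_1},y^j)$. By (6) again, $H_j$ is nondecreasing where defined, and $|H_j|\le D$. Therefore $\sum_{\mathcal S}M_{ij}\le2D$. Together with (5), this yields $\beta-\alpha\le CD/N\le CD\delta$. $\square$

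We can now prove the main result. For $R>0$, write

$$\theta_R(\alpha)=\frac{\alpha}{R+\alpha}.$$

**Theorem 3.1.** *Assume (A). For every law $h$ and every toll, an equilibrium of revenue at most $R$ has loss at least $c\operatorname{Var}\theta_R$. If $h$ is not a point mass, no equilibrium of any toll is system optimal, whatever its revenue.*

**Proof.** Let $X$ be the equilibrium flow, $F=F(X)$ its delay and $\varepsilon$ its loss. Since $\operatorname{Var}\theta_R\le1$, we may assume $\varepsilon\le1$.

The function $\rho(t)=t^2/(1+t)$ is convex and increasing on $[0,\infty)$, and is at most $\min(t,t^2)$. Put $g=\rho(|F-f|)$. By Jensen's inequality and (3),

$$\langle g,X\rangle\le\int\rho\big(a_1|u^p-v^p|\big)\,u\le C\int a_1(u^p-v^p)(u-v)\le C\,B(X).$$

For the middle inequality, use $\rho(t)\le t^2$ where $u\le2\sup v$. Elsewhere use $\rho(t)\le t$ and $u\le2(u-v)$.

Define the *defect* of a path from $x$ to $y$ by

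$$e(P)=\langle m,P\rangle-d_m(x,y)+\langle g,P\rangle .$$

By (2), $\mathbb E\,e(P)\le C\varepsilon$. Suppose that $e(P)\le\lambda^2$, with $0<\lambda\le\min(1,\lambda_0)$. Since $t\le\lambda+2\rho(t)/\lambda$ for all $t\ge0$, we have $\langle|F-f|,P\rangle\le\lambda|P|+2\lambda$. For $(x,y)\in W$, Lemma 3.1 then shows that

$$P\text{ is }C\lambda\text{-close to }[x,y],\qquad|\langle F,P\rangle-\tau(x,y)|\le C\lambda. \tag{7}$$

Let $e_\nu$ be the mean defect of class $\nu$, and $U_\nu(x,y)$ its least cost from $x$ to $y$. A class can copy the paths of the whole population, so

$$\int U_\nu\,b\le\nu J(X)+R\le C(R+\nu).$$

Fix $\alpha<\beta$ outside an $h$-null set, so that both classes are in equilibrium for almost every pair. Take $\lambda>0$ with $\lambda^2>C_0(e_\alpha+e_\beta)$, and $D=C_0(R+\beta)$, where $C_0$ is a large constant. By Markov's inequality, there is a set $V\subseteq W$, with complement of measure at most $10^{-4}$, on which $U_\alpha\le U_\beta\le D$ and both classes have least-cost paths $P_\alpha,P_\beta$ of defect at most $\lambda^2$.

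Suppose first that $\lambda$ is below a suitable constant. We check the conditions of Lemma 3.2 with $\delta=C\lambda$. Condition (a) is part of (7). Condition (b) follows by exchanging tails at a common point, because delays and tolls are additive. Condition (c) follows from (7) and

$$(\beta-\alpha)\langle F,P_\beta\rangle\le U_\beta-U_\alpha\le(\beta-\alpha)\langle F,P_\alpha\rangle .$$

Hence $\beta-\alpha\le C(R+\beta)\lambda$. For larger $\lambda$ this inequality is trivial. Letting $\lambda$ decrease to its bound, we obtain

$$\big(\theta_R(\beta)-\theta_R(\alpha)\big)^2\le\Big(\frac{\beta-\alpha}{R+\beta}\Big)^2\le C(e_\alpha+e_\beta).$$

Integration with respect to $h\otimes h$ gives $\operatorname{Var}\theta_R\le C\varepsilon$.

Finally, suppose that $\varepsilon=0$, with possibly infinite revenue, and that $h$ is not a point mass. We can then choose $\alpha<\beta$ as above with $e_\alpha=e_\beta=0$. Since $U_\beta$ is finite almost everywhere on $W$, some finite $D$ serves for all $\lambda>0$. Lemma 3.2 gives $\beta-\alpha\le CD\lambda$ for arbitrarily small $\lambda$, a contradiction. $\square$

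**Note:** The proof also applies to pointwise congestion, as in [11], where $K$ is the Dirac mass and $u$ is a Borel density of $X$. In that case we must assume, besides (A), that $a_0$, $a_1$ and $v$ are smooth and bounded and that the optimum is carried by $m$-shortest paths. Then (2), (3) and Lemma 3.1 hold, and the Jensen step is an equality. Such cities exist. Take $b$ Gaussian, let $v$ be the flow of the straight segments, and set $a_0=1-(p+1)a_1v^p$ with $a_1$ a small constant, so that $m\equiv1$.

We return to the delay law (1) and to the finite model of [6]. A *plane network model* of the city is a finite directed network whose arcs are segments meeting only at nodes, together with a Borel map $\pi$ from points to nodes. Opposite arcs may share a segment. A user $(x,y,\alpha)$ travels from $\pi(x)$ to $\pi(y)$, and the delay of an arc is the integral of $F(X)$ along it. If $J_{\rm net}$ is the least total delay in the network, the *error* of the model is

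$$\eta=\max(J_{\rm net}-J^*,0)+\mathbb E\big(|x-\pi(x)|+|y-\pi(y)|\big).$$

The error can be made arbitrarily small. Take increasingly dense centroids, join each pair by a nearly $m$-shortest polygonal path, and add nodes at the crossings. These paths converge to the almost everywhere unique $m$-shortest paths (see Lemma 4.1), and their total delay tends to $J^*$.

**Corollary 3.1.** *Assume (A). If a plane network model of error $\eta$ has nonnegative system-optimal link tolls of revenue at most $R$, then $\operatorname{Var}\theta_R\le C\eta$. Hence, unless $h$ is a point mass, the minimum revenue tends to infinity along every sequence of models with $\eta\to0$.*

**Proof.** We may assume $\eta\le1$. Extend each user's network path $P$ to a path $\hat P$ from $x$ to $y$ by two straight connectors. Redefine the defect as

$$\langle m,\hat P\rangle-d_m(x,y)+\langle g,P\rangle+|x-\pi(x)|+|y-\pi(y)| .$$

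By (2), applied to the network flow, its mean is at most $C\eta$. If the defect is at most $\lambda^2$, the connectors have total length at most $\lambda^2$. Lemma 3.1, applied to $\hat P$, then gives (7) for $P$.

Let $U_\nu(x,y)$ be the least network cost from $\pi(x)$ to $\pi(y)$. Two network paths that meet share a node, so condition (b) holds. The rest of the proof of Theorem 3.1 is unchanged. $\square$

## 4. Optimization over tolls of bounded revenue

To match the lower bound, we need shortest paths to respond in a Lipschitz manner to changes in cost. This fails for individual trips, which may jump between distant routes, but it holds on average.

Let $\|\cdot\|_k$ denote the $C^k$ supremum norm. For $\Lambda\ge1$, let $\mathcal W_\Lambda$ be the set of $C^2$ functions $w$ with $w\ge1/\Lambda$ and $\|w\|_2\le\Lambda$.

**Lemma 4.1.** *For $w\in\mathcal W_\Lambda$, the $w$-shortest path $P_w(x,y)$ is unique for almost every pair. Let $X_w$ be the total flow of these paths. For all $w,w'\in\mathcal W_\Lambda$ and every $g$ with $\|g\|_1<\infty$,*

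$$|\langle g,X_w-X_{w'}\rangle|\le C\|g\|_1\|w-w'\|_1,$$

*where $C$ also depends on $\Lambda$.*

**Proof.** Fix $x$ and a disc $\mathcal D$ of radius $n\ge1$ centered at $x$. Write $d_w(y)=d_w(x,y)$, and let $C_n$ denote quantities bounded by $Ce^{Cn}$. The function $d_w$ is $\Lambda$-Lipschitz.

We first recall the usual semiconcavity estimate (see [14]). Let $l=\min(1,|y-x|)$. Bend the last piece, of length $l$, of a shortest path to $y$ by a displacement that grows linearly from $0$ to $\pm z$. The first-order terms cancel, so

$$d_w(y+z)+d_w(y-z)-2d_w(y)\le C|z|^2/l\qquad(|z|\le l/2).$$

For each unit vector $e$, we thus have $\partial_{ee}d_w\le C(1+|y-x|^{-1})$ in the sense of distributions away from $x$. The inequality extends across $x$, because $\nabla d_w$ is bounded and a point can be cut off by functions whose gradients tend to zero in $L^1$.

The difference of the two sides is therefore a nonnegative measure. Testing it with a cutoff function and integrating by parts once bounds its mass on $\mathcal D$ by $Cn^2$. By polarization, $\nabla d_w$ has total variation at most $Cn^2$ on $\mathcal D$.

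At a point $y\neq x$ where $d_w$ is differentiable, every shortest path arrives with unit tangent $\nabla d_w(y)/w(y)$. The path is then recovered by solving the geodesic equations

$$\dot q=-\xi/w(q)^2,\qquad\dot\xi=-\nabla w(q)/w(q),\qquad(q,\xi)(0)=(y,\nabla d_w(y)),$$

up to time $d_w(y)$. This proves uniqueness almost everywhere. It also gives

$$\langle g,P_w(x,y)\rangle=\int_0^{d_w(y)}(g/w)(q(t))\,dt=:\Gamma_{w,g}\big(y,\nabla d_w(y),d_w(y)\big). \tag{8}$$

The same formula defines $\Gamma_{w,g}$ for all initial values $|\xi|\le\Lambda$ and all times in $[0,\Lambda n]$. The quantity $|\xi|^2-w(q)^2$ is conserved, so $\xi$ stays bounded. By Gronwall's inequality, $\Gamma_{w,g}$ is Lipschitz in its three arguments, and in $w$ for the $C^1$ norm, with constant $C_n\|g\|_1$. Composition with a Lipschitz function multiplies total variation by at most its Lipschitz constant. Therefore

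$$y\mapsto\langle g,P_w(x,y)\rangle\ \text{ has total variation at most }C_n\|g\|_1\text{ on }\mathcal D. \tag{9}$$

Now put $w_t=w+t(w'-w)$. The function $t\mapsto d_{w_t}(y)$ is concave and Lipschitz. Wherever it is differentiable, its derivative is $\langle w'-w,P\rangle$ for any $w_t$-shortest path $P$. Hence, for almost every $y$,

$$d_{w'}(y)-d_w(y)=\int_0^1\langle w'-w,P_{w_t}(x,y)\rangle\,dt .$$

Applying (9) with $g=w'-w$ under the integral gives

$$\int_{\mathcal D}\big(|d_{w'}-d_w|+|\nabla d_{w'}-\nabla d_w|\big)\,dy\le C_n\|w'-w\|_1 .$$

Inserting this in (8), we obtain

$$\int_{\mathcal D}|\langle g,P_{w'}(x,y)\rangle-\langle g,P_w(x,y)\rangle|\,dy\le C_n\|g\|_1\|w'-w\|_1 .$$

Since $b(x,y)\le Ce^{-c(|x|^2+|y-x|^2)}$, we may sum over the annuli $n-1\le|y-x|<n$ and integrate in $x$. $\square$

The toll below uses the idea of Brown and Marden [8] of charging a large multiple of the marginal cost. We fix it at the optimum and center it on the population.

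**Theorem 4.1.** *There are constants $c,C$ with the following property. For every law $h$ and every $R>0$ with $\mathbb E\,\theta_R\le c$, there is a smooth charge per unit length whose equilibrium exists, is unique, has revenue at most $R$ and has loss at most $C\operatorname{Var}\theta_R$.*

**Proof.** Let $\kappa>0$, write $\theta=\theta_\kappa(\alpha)$ and $\bar\theta=\mathbb E\,\theta$, and suppose $\bar\theta\le1/2$. We charge $\kappa S$ per unit length, where

$$S=\frac{m-\bar\theta f}{1-\bar\theta}\ge m .$$

Let $\mathcal G$ be the set of $C^2$ functions $G\ge\inf a_0$ with $\|G-f\|_2\le1$. If the delay is $G\in\mathcal G$, class $\alpha$ follows the shortest paths for

$$w_\alpha=\theta G+(1-\theta)S=m+(\theta-\bar\theta)(f-S)+\theta(G-f). \tag{10}$$

These functions and $m$ all lie in one set $\mathcal W_\Lambda$ that depends only on the city. The resulting flow $Y(G)=\mathbb E\,X_{w_\alpha}$ has mass at most $C$. Note also that $X^*=X_m$.

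For flows of bounded mass, (1) gives $\|F(Y)-F(Y')\|_2\le C\|K*(Y-Y')\|_0$. Set $\Phi(G)=F(Y(G))$. Applying Lemma 4.1 to translates of $K$, we find

$$\|\Phi(G)-\Phi(G')\|_2\le C\bar\theta\,\|G-G'\|_2,\qquad\|\Phi(f)-f\|_2\le C\,\mathbb E|\theta-\bar\theta|\le2C\bar\theta .$$

If $C\bar\theta\le1/4$, then $\Phi$ is a contraction of the complete space $\mathcal G$ into itself. Its fixed point $G$ yields an equilibrium with flow $X=Y(G)$. The same estimates and (10) give

$$\|G-f\|_2^2\le C\operatorname{Var}\theta,\qquad\mathbb E\|w_\alpha-m\|_1^2\le C\operatorname{Var}\theta .$$

Since $\langle w_\alpha,X_{w_\alpha}-X_m\rangle\le0$, Lemma 4.1 shows that

$$\langle m,X-X^*\rangle\le\mathbb E\langle m-w_\alpha,X_{w_\alpha}-X_m\rangle\le C\operatorname{Var}\theta .$$

By (3) and the same lemma,

$$B(X)\le p\langle G-f,X-X^*\rangle\le C\|G-f\|_1\,\mathbb E\|w_\alpha-m\|_1\le C\operatorname{Var}\theta .$$

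By (2), the loss is at most $C\operatorname{Var}\theta$.

For uniqueness, consider another equilibrium, with flow $X'$. Add the two optimality inequalities of each user, divide by $\alpha$ and average. This gives $\langle F(X)-F(X'),X-X'\rangle\le0$. By (1), it follows that $K*X=K*X'$. The delays coincide, and so, almost everywhere, do the paths.

The revenue is at most $C_1\kappa$ for some constant $C_1\ge1$. Take $\kappa=R/C_1$. Then

$$\theta_\kappa=\frac{C_1\theta_R}{1+(C_1-1)\theta_R}$$

is a $C_1$-Lipschitz function of $\theta_R$ that vanishes at zero. Hence $\bar\theta\le C_1\mathbb E\,\theta_R$ and $\operatorname{Var}\theta\le C_1^2\operatorname{Var}\theta_R$, which completes the proof. $\square$

**Corollary 4.1.** *Assume (A), and let $h$ have standard deviation $0<\sigma<\infty$. Let $R(\varepsilon)$ be the infimum of the revenue over all tolls and all their equilibria of loss at most $\varepsilon$. Then*

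$$c\,\sigma\le\liminf_{\varepsilon\to0}\sqrt\varepsilon\,R(\varepsilon)\le\limsup_{\varepsilon\to0}\sqrt\varepsilon\,R(\varepsilon)\le C\sigma .$$

**Proof.** For independent $\alpha,\beta$ of law $h$,

$$R^2\operatorname{Var}\theta_R=\frac12\,\mathbb E\,\frac{R^4(\alpha-\beta)^2}{(R+\alpha)^2(R+\beta)^2}.$$

This increases to $\sigma^2$ as $R\to\infty$, while $\mathbb E\,\theta_R\to0$. Theorem 4.1 gives the upper bound. Theorem 3.1 shows that $R(\varepsilon)\to\infty$, and its application with $R=2R(\varepsilon)$ gives the lower bound. $\square$

**Note:** For a given $\kappa$, the toll of Theorem 4.1 depends on $h$ through the single number $\bar\theta$. Under the assumptions of the two theorems, no additive toll within the same revenue bound, however intricate, reduces the loss by more than a constant factor.

## 5. Conclusion

A continuum of values of time is compatible with optimal tolls on a finite network. In the cities studied here, a continuum of trip ends is not, even with two classes of users. The obstruction concerns total delay. If delays are weighted by their monetary value instead, marginal-cost pricing remains available (see Dial [15]). It also depends on additivity, since a path toll could simply forbid every route but the optimal one.

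We have not determined whether $\sqrt\varepsilon\,R(\varepsilon)$ converges, and we have not treated delays that depend on the direction of travel. For pointwise congestion we proved only the lower bound, and only when the optimum is smooth. Finally, overpasses and charges on turning movements escape the crossing argument, and it would be useful to know how much revenue they can save.
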